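# In-N-Out Revisited: A Short Proof that Self-Training Improves on Pre-Training under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that labels are scarce, unlabeled inputs come with auxiliary information, and the test distribution may shift. In a linear model of this setting, Xie et al. (2021) show that their In-N-Out algorithm has much smaller out-of-distribution (OOD) excess risk than pre-training alone when the label noise is small. Their proof bounds the two risks separately, using estimates for minimum singular values and anti-concentration. Are these estimates needed? We give a short proof of the full theorem without them. The idea is to measure both prediction errors in units of one random number, the error that pre-training would make without label noise. We only need this number to be nonzero almost surely. One application of Markov's inequality then gives the result.

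## 1 Introduction

Auxiliary information can serve as a target for pre-training, or as an input to a teacher that pseudolabels unlabeled data. The In-N-Out algorithm of Xie et al. (2021) uses it in both ways. Their main theorem (Theorem 2) compares In-N-Out with the **aux-outputs** model, which only uses it for pre-training. With high probability, the ratio of the two excess risks at an OOD test point is at most $\sigma^2/(a-b\sigma^2)$. Here $\sigma^2$ is the variance of the label noise, and the constants $a,b>0$ do not depend on the noise distribution.

The original proof bounds the numerator above and the denominator below by deterministic quantities. This requires control of the conditioning of two random matrices, the size of the test features and latent variables, and the probability that a random inner product is small. The argument takes six lemmas and intersects nine high-probability events.

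Can we bound the ratio directly? We write the two prediction errors as
$$
\mu^\top\boldsymbol\epsilon \quad\text{(In-N-Out)},\qquad S+\nu^\top\boldsymbol\epsilon\quad\text{(aux-outputs)},
$$
where $\boldsymbol\epsilon$ is the training noise and $\mu,\nu,S$ do not involve it. After dividing by $S$, everything other than the noise is controlled by the single random variable $(\|\mu\|+\|\nu\|)/|S|$. This variable is finite almost surely, so it has finite quantiles, and nothing more about it is needed. The resulting proof takes one lemma of linear algebra and two events.

For completeness, we also derive the other theorem of Xie et al., which compares aux-outputs with the baseline. We keep their numbering for both theorems.

## 2 Setup

We work in the linear setting of Xie et al. (2021). An input $x\in\mathbb R^d$ and a latent variable $u\in\mathbb R^m$ generate features $w\in\mathbb R^k$, auxiliary information $z\in\mathbb R^T$, and a target $y\in\mathbb R$:
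$$
w=Bx,\qquad z=Aw+Cu,\qquad y=\theta_w^\top w+\theta_u^\top u+\epsilon .
$$
Here $1\le k\le d$ and $T\ge\max(k,m)$. The matrices $A,B,C$ have full rank, that is, ranks $k,k,m$.

**Distributions.** The variables $x,u,\epsilon$ are independent. The laws of $x,u$ are $P_x,P_u$ in-distribution and $P_x',P_u'$ OOD. All four laws have bounded densities and invertible covariance matrices, and $u$ has mean zero in both domains. The noise law $P_\epsilon$ has mean zero and variance $\sigma^2$. We write $\sigma_u^2=\mathbb E_{P_u}[(\theta_u^\top u)^2]$ and call $\mathcal S=(A,B,C,\theta_w,\theta_u,P_x,P_u)$ a *problem setting*.

**Data.** The learner has $n\ge d+m$ independent in-distribution triples $(x_i,y_i,z_i)$, and unlimited unlabeled pairs $(x,z)$ from both domains. The test input $x'\sim P_x'$ is independent of the training data, and $w'=Bx'$.

**Risks.** For a predictor $f$, averaging the squared loss over the test label $y'$ gives the risk at $x'$:
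$$
R(f;x')=\big(f(x')-\theta_w^\top w'\big)^2+R^*,\qquad R^*=\sigma^2+\mathbb E_{P_u'}[(\theta_u^\top u)^2]. \tag{1}
$$
Thus $R^*$ is the Bayes-optimal OOD risk of predicting from $x'$. We call $f(x')-\theta_w^\top w'$ the *prediction error*, so that the excess risk is its square. The OOD risk is $R_{\rm ood}(f)=\mathbb E_{x'}[R(f;x')]$.

### 2.1 Models

All models are linear and are fitted by least squares.

**Baseline.** The model $\hat f_{\rm bs}$ regresses $y$ on $x$ using the labeled data.

**Aux-outputs.** Pre-training chooses $\hat A\in\mathbb R^{T\times k}$ and $\hat B\in\mathbb R^{k\times d}$ to minimize $\mathbb E\|\hat A\hat Bx-z\|^2$. The expectation may be over either domain or any fixed mixture of the two. The model $\hat f_{\rm out}$ then regresses $y$ on $\hat Bx$ using the labeled data.

**In-N-Out.** A teacher regresses $y$ on $(\hat Bx,z)$ using the labeled data, with any choice of minimizer. The model $\hat f_{\text{in-out}}$ is the linear function of $\hat Bx$ that is closest to the teacher in mean square over the in-distribution population.

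## 3 Analysis of the aux-outputs model

**Intuition.** A least squares prediction is a weighted sum of the training labels. The aux-outputs weights are an orthogonal projection of the baseline weights. They therefore have no larger norm and collect no more noise, wherever the test point lies.

**Theorem 1** (Xie et al., 2021). *Fix any problem setting, noise law, test laws $P_x',P_u'$, and $n\ge d+m$. Then*
$$
\mathbb E[R_{\rm ood}(\hat f_{\rm out})]\le \mathbb E[R_{\rm ood}(\hat f_{\rm bs})].
$$

The proof is in Appendix A.2.

## 4 In-N-Out: bounding the ratio directly

**Intuition.** The aux-outputs model treats the contribution of $u$ to the labels as noise. It therefore makes an error $S\ne0$ even when $\sigma=0$. The teacher can recover $u$ from $(w,z)$, so In-N-Out has no such error. Label noise moves each prediction by at most a constant times $\sigma|S|$ with high probability, and $S$ cancels in the ratio.

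**Theorem 2** (Xie et al., 2021). *Fix a problem setting with $\sigma_u^2>0$, test laws $P_x',P_u'$, a sample size $n\ge d+m$, and $\delta>0$. There are constants $a,b>0$ such that, for every noise law $P_\epsilon$ with $a-b\sigma^2>0$,*
$$
\frac{R(\hat f_{\text{in-out}};x')-R^*}{R(\hat f_{\rm out};x')-R^*}\le\frac{\sigma^2}{a-b\sigma^2}
$$
*with probability at least $1-\delta$ over the training examples and $x'\sim P_x'$.*

**Remark 1.** Our proof gives $b=1$ and $a=\delta/(4nK^2)$, where $K$ is a $(1-\delta/2)$-quantile of $(\|\mu\|+\|\nu\|)/|S|$. As in the original theorem, the constants may depend on $\mathcal S$, the test laws, $n$ and $\delta$, but not on $P_\epsilon$.

The proof is in Appendix A.3.

## 5 Related work

**The original analysis.** The closest work is Xie et al. (2021), and we know of no other proof of Theorem 2. They show that pre-training recovers the row space of $B$ (their Lemma 1), and that In-N-Out amounts to a regression on $(w,u)$ (their Lemma 4). They also motivate the theorem through the noiseless case. We reprove both facts, the second by observing that two function classes coincide. Our main change is the normalization by $S$. It replaces their singular value bound, their anti-concentration bound, and their two risk bounds (their Lemmas 3, 5, 6 and 7).

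**Privileged information.** Collier et al. (2022) compare ordinary least squares with a joint regression in which training-only features are replaced by their mean at test time. Yang et al. (2022) show that distilling a teacher with such features can reduce the variance of a linear student, and Provodin et al. (2024) examine the role of unlabeled data in that result. Karlsson et al. (2021) use Rao–Blackwellization for privileged time series. These works compare expected errors in Gaussian models. Theorem 2 instead bounds a ratio of realized errors for general densities.

**Classical tools.** Our proof of Theorem 2 is a quantitative form of the standard tightness argument behind Slutsky's theorem (van der Vaart, 1998, Chapter 2). Our proof of Theorem 1 is the textbook Gauss–Markov argument. Xie et al. also use a projection for that theorem, and we claim no novelty there.

## 6 Discussion

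**Which assumptions matter.** We use densities only to say that proper subspaces have probability zero, so they need not be bounded. In Theorem 2, the training noise enters only through $\mathbb E\|\boldsymbol\epsilon\|^2\le n\sigma^2$. Under this condition, the same constants work for training noise that is biased, correlated, or chosen after seeing the inputs, latent variables and test point.

**The cross term.** The proof of Lemma 6 of Xie et al. bounds $|\nu^\top\boldsymbol\epsilon|$ by a multiple of $\sigma^2\|\nu\|$, whereas Chebyshev's inequality gives a multiple of $\sigma\|\nu\|$. Their theorem is unaffected: the inequality $(p+q)^2\ge p^2/2-q^2$ yields the stated denominator.

## 7 Conclusion

The guarantee for In-N-Out rests on one fact: without label noise, In-N-Out is exact and pre-training alone almost surely is not. Dividing by the latter error turns this fact into the full high-probability bound.

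## A Proofs for Sections 3 and 4

**Data matrices.** Stack the training inputs and latent variables as the rows of $X$ and $U$. Let $W=XB^\top$ and $D=[W\ \ U]$. The label vector is $Y=W\theta_w+U\theta_u+\boldsymbol\epsilon$.

The rows of $[X\ \ U]$ are independent and have a density on $\mathbb R^{d+m}$. Each of the first $d+m$ rows therefore avoids the span of its predecessors almost surely, so $[X\ \ U]$ has full column rank. Since $B^\top$ is injective, so do $D$ and $W$. We can thus define
$$
\nu=W(W^\top W)^{-1}w',\qquad \mu=D(D^\top D)^{-1}\begin{pmatrix}w'\\0\end{pmatrix},\qquad S=\nu^\top U\theta_u .
$$
These are functions of $(X,U,x')$, so their joint law does not depend on $P_\epsilon$.

### A.1 The two prediction errors

**Lemma 1.** *Almost surely,*
$$
\hat f_{\rm out}(x')-\theta_w^\top w'=S+\nu^\top\boldsymbol\epsilon,\qquad
\hat f_{\text{in-out}}(x')-\theta_w^\top w'=\mu^\top\boldsymbol\epsilon .
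$$

*Proof.* **Pre-training.** In each domain $u$ has mean zero and is independent of $x$, so
$$
\mathbb E\|\hat A\hat Bx-z\|^2=\mathbb E\|(\hat A\hat B-AB)x\|^2+\mathbb E\|Cu\|^2 .
$$
Since $\mathbb E[xx^\top]$ is positive definite, every minimizer has $\hat A\hat B=AB$. As $A$ is injective, the row space of $\hat B$ contains that of $B$. The two are equal because $B$ has rank $k$ and $\hat B$ has $k$ rows. Hence the linear functions of $\hat Bx$ are exactly the linear functions of $w$, and we may use $w$ in every later regression.

**Aux-outputs.** Regression on $w$ predicts $\nu^\top Y$ at $x'$. Since $W^\top\nu=w'$, this equals $\theta_w^\top w'+S+\nu^\top\boldsymbol\epsilon$.

**In-N-Out.** Since $z=Aw+Cu$ and $C$ is injective, the linear functions of $(w,z)$ are exactly the linear functions of $(w,u)$. Whichever minimizer is chosen, the teacher is therefore $\alpha^\top w+\beta^\top u$, where
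$$
\begin{pmatrix}\alpha\\ \beta\end{pmatrix}=(D^\top D)^{-1}D^\top Y=\begin{pmatrix}\theta_w\\ \theta_u\end{pmatrix}+(D^\top D)^{-1}D^\top\boldsymbol\epsilon .
$$
Since $\mathbb E[wu^\top]=0$ and $\mathbb E[ww^\top]$ is positive definite, the unique linear function of $w$ closest to the teacher is $\alpha^\top w$. Its prediction error is $(\alpha-\theta_w)^\top w'=\mu^\top\boldsymbol\epsilon$. ∎

### A.2 Pre-training projects the weights

*Proof of Theorem 1.* The baseline predicts $\rho^\top Y$, where $\rho=X(X^\top X)^{-1}x'$. We have $W^\top\rho=Bx'=w'$. Hence $\nu=W(W^\top W)^{-1}W^\top\rho$ is an orthogonal projection of $\rho$, and $\|\nu\|\le\|\rho\|$.

Let $\eta=U\theta_u+\boldsymbol\epsilon$. The prediction errors of aux-outputs and the baseline are $\nu^\top\eta$ and $\rho^\top\eta$. Given $(X,x')$, the vector $\eta$ has mean zero and covariance $(\sigma_u^2+\sigma^2)I$. The conditional expected excess risks are therefore $(\sigma_u^2+\sigma^2)\|\nu\|^2$ and $(\sigma_u^2+\sigma^2)\|\rho\|^2$. Averaging over $(X,x')$ proves the theorem. ∎

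### A.3 The noiseless error cancels in the ratio

*Proof of Theorem 2.* **The error $S$ is nonzero.** Since $x'$ has a density and $B\neq0$, we have $W^\top\nu=w'\ne0$ almost surely, so $\nu\ne0$. Also $\theta_u\neq0$, because $\sigma_u^2>0$. Given $(X,x')$, the matrix $U$ has a density and $S=\nu^\top U\theta_u$ is a nonzero linear function of it. Thus $S\ne0$ almost surely.

**Two events.** The random variable $(\|\mu\|+\|\nu\|)/|S|$ is therefore finite almost surely, and its law does not depend on $P_\epsilon$. Choose $K>0$, independently of $P_\epsilon$, such that with probability at least $1-\delta/2$,
$$
\|\mu\|+\|\nu\|\le K|S|. \tag{2}
$$
Set $a=\delta/(4nK^2)$ and $b=1$, and take any noise law with $\sigma^2<a$. By Markov's inequality (or trivially, if $\sigma=0$), with probability at least $1-\delta/2$,
$$
\|\boldsymbol\epsilon\|^2\le 2n\sigma^2/\delta. \tag{3}
$$

**The ratio.** With probability at least $1-\delta$, both (2) and (3) hold. By Cauchy–Schwarz, $(\mu^\top\boldsymbol\epsilon)^2$ and $(\nu^\top\boldsymbol\epsilon)^2$ are then both at most $\sigma^2S^2/(2a)$. The inequality $(p+q)^2\ge p^2/2-q^2$, which rearranges to $(p+2q)^2\ge0$, gives
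$$
(S+\nu^\top\boldsymbol\epsilon)^2\ge\frac{S^2}{2}-\frac{\sigma^2S^2}{2a}=\frac{(a-\sigma^2)S^2}{2a}>0 .
$$
By (1) and Lemma 1,
$$
\frac{R(\hat f_{\text{in-out}};x')-R^*}{R(\hat f_{\rm out};x')-R^*}
=\frac{(\mu^\top\boldsymbol\epsilon)^2}{(S+\nu^\top\boldsymbol\epsilon)^2}
\le\frac{\sigma^2}{a-\sigma^2}. \qquad ∎
$$
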